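# Off-Dynamics Reinforcement Learning from a Simulator with Broken Actuators via Cancellation and Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator whose actuators fail at random is a benchmark for off-dynamics reinforcement learning. Copying its trajectories recovers only the return of the broken system. We ask what it costs to evaluate and optimize policies for the intact system. We consider horizon $H$ and finitely many actions. Each command passes, unobserved, through an invertible fault channel $K$, and the simulator can be reset to states already seen.

For known $K$ and no target data, we determine the number of simulator calls needed to evaluate a policy whose value functions lie in a given convex symmetric class. The answer is tight up to a polynomial and a constant factor in the accuracy. It is polynomial exactly when the fat-shattering dimension of the class is. Without a value class, the minimax error from $n$ final states is asymptotic to $\|K^{-1}\|_\infty^H/\sqrt n$, with or without resets.

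Our method, *Cancel and Repair* (CARE), also learns a near-optimal target policy from polynomially many calls. This needs a finite class containing the $Q$-functions of its greedy policies and a reset distribution covering an optimal policy. If one joint fails with an unknown probability, below a known bound smaller than one, it suffices to add a number of target episodes that is independent of the class and the state space.

## 1 Introduction

In off-dynamics reinforcement learning (RL), a policy is trained in a source domain and deployed in a target domain with different transitions. DARC [2] penalizes source transitions that are unlikely in the target. Guo et al. [1] observed that this fails when the source is *less* capable than the target. Their central example is a robot with one joint that produces no torque with probability $p_f$ in the source and works normally in the target. Their algorithm, DARAIL, teaches the intact robot to imitate state trajectories of the broken one.

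The intact robot may be able to do much better than any trajectory distribution of the broken one. Moreover, when $p_f<1$ is known, the source determines the target dynamics. It is therefore natural to ask whether the source alone can tell us how to control the intact system.

The difficulty is that a fault-free episode is exponentially rare and faults are not reported. Retrying a step does not obviously help, because in a large stochastic environment we cannot tell which retry succeeded. We show that the cost of this ambiguity is governed by the complexity of the value functions.

**Our contributions** concern finite action sets and invertible fault channels. Unless stated otherwise, the channel is known, the source can be reset, and no target data are used.

- We introduce CARE. It cancels faults using signed weights, and periodically replaces the signed sample by a probability distribution with nearly the same value expectations. For a finite class $\mathcal F$ containing the policy's value functions, it evaluates the policy with $O(H^3\Gamma^2\log(2|\mathcal F|)/\epsilon^2)$ calls, where $\Gamma=\|K^{-1}\|_\infty$. It needs no Bellman completeness, coverage, or density-ratio model.
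- We prove that CARE is optimal for every convex symmetric value class, up to a polynomial and a constant factor in the accuracy (Theorem 4.1).
- Without a value class, we find the exact leading constant for evaluation. We also find the exact exponential rate for learning the best policy in a finite class without resets (Theorem 4.3).
- Under the realizability and coverage assumptions of policy search by dynamic programming, we learn a near-optimal target policy at polynomial cost. An unknown $p_f$, bounded away from one, is handled with target episodes whose number does not depend on the function class (Theorem 4.4).

## 2 Backgrounds

**Off-dynamics reinforcement learning.** There are $A\ge2$ actions and finite state sets $\mathcal S_0,\dots,\mathcal S_H$ of arbitrary size, contained in a universe $\mathcal X$. Time is observed. The two domains share an initial distribution and known rewards $r_t:\mathcal S_t\to\mathbb R$ with $\sum_{t=1}^H\max_s|r_t(s)|\le1$. Their unknown kernels are $p_{\rm src}$ and $p_{\rm trg}$.

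Policies are deterministic and Markov. All values refer to the target:
$$V_t^\pi(s)=\mathbb E_{p_{\rm trg},\pi}\Big[\sum_{j>t}r_j(s_j)\,\Big|\,s_t=s\Big],\qquad J(\pi)=\mathbb E\,V_0^\pi(s_0).$$
We define $Q_t^\pi$ in the same way and write $\pi^*$ for an optimal policy.

A *call* either draws an initial state, or draws a source successor for a chosen command at a previously observed state. A learner *without resets* can only run complete episodes.

**Broken actuators.** In the source, command $b$ is executed as action $a$ with probability $K(b,a)$, and $a$ is not reported. We assume that $K$ has an inverse $M$. Then
$$p_{\rm src}(\cdot|s,b)=\sum_aK(b,a)\,p_{\rm trg}(\cdot|s,a),\qquad p_{\rm trg}(\cdot|s,a)=\sum_bM(a,b)\,p_{\rm src}(\cdot|s,b).$$
Put $\Gamma_a=\sum_b|M(a,b)|$ and $\Gamma=\max_a\Gamma_a$. We assume $\Gamma>1$, which excludes only permutation matrices.

For the broken joint of [1], let $a^0$ denote $a$ with that joint's torque set to zero. Then
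$$p_{\rm trg}(\cdot|s,a)=\frac{p_{\rm src}(\cdot|s,a)-p_f\,p_{\rm src}(\cdot|s,a^0)}{1-p_f},\qquad\Gamma=\frac{1+p_f}{1-p_f}.\tag{1}$$

**Value classes.** Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$. A policy is *$\mathcal F$-realizable* if, for $0<t<H$, the function $V_t^\pi$ agrees on $\mathcal S_t$ with a member of $\mathcal F$ plus a constant. The class is *symmetric* if $\mathcal F=-\mathcal F$.

The fat-shattering dimension $\mathrm{fat}(\alpha)$ is the supremum of those $d$ for which there are points $x_i$ and thresholds $c_i$, $i\le d$, with the following property. For each $y\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $y_i(f(x_i)-c_i)\ge\alpha$ for all $i$.

## 3 Off-dynamics RL via Cancellation and Repair

### 3.1 Cancelling Faults with Signed Weights

To emulate target action $a$, issue command $b$ with probability $|M(a,b)|/\Gamma_a$ and multiply a running weight $W$ by $\Gamma_a\operatorname{sign}M(a,b)$. Do this along $\pi$ for $L$ steps, starting with $W=1$. Summing over the commands gives, for every function $g$ of the state path,
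$$\mathbb E\big[W g(s_t,\dots,s_{t+L})\big]=\mathbb E_{p_{\rm trg},\pi}\big[g(s_t,\dots,s_{t+L})\big],\qquad|W|\le\Gamma^L.\tag{2}$$
This device is familiar from quantum error mitigation [3] and learning with noisy labels [4]. Over a whole episode its variance can be of order $\Gamma^{2H}$. At the value $p_f=0.8$ used in [1], that is $81^H$.

### 3.2 Repairing the Sample by Imitation from Observation

Although the weights have both signs, they represent a probability distribution, so $\mathbb E[W\mid s_{t+L}]\ge0$. We have no model with which to learn this conditional mean. Its existence nevertheless shows that some nonnegative weighting of the sampled endpoints nearly matches the signed sample on $\mathcal F$. Any such weighting preserves the value of $\pi$, even if it is far from the target's state distribution.

We therefore treat the signed sample as an expert demonstration and $\mathcal F$ as the discriminator class. After imitating the sample, we restart with unit weights.

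**Algorithm 1: Cancel and Repair (CARE)**

*Input:* policy $\pi$, block length $L$, sample size $n$, scale $\alpha\ge0$.

1. Let $q$ be the initial distribution and set $\hat J=0$. Divide the horizon into $\lceil H/L\rceil$ blocks of at most $L$ steps. Perform steps 2–4 for each block in order.
2. Draw $n$ independent starting states from $q$ and run signed rollouts through the block. Record their endpoints $x_i$, weights $W_i$ and block rewards $R_i$.
3. Add $\frac1n\sum_iW_iR_i$ to $\hat J$. If this is the last block, output $\hat J$.
4. Using the endpoints but not the weights, choose a smallest $\alpha$-net $\mathcal N\subset[-1,1]^n$ of $\{(f(x_i))_{i\le n}:f\in\mathcal F\}$ in the maximum norm. Replace $q$ by a probability vector on the endpoints that minimizes
$$\max_{g\in\mathcal N}\Big|\sum_iq_ig_i-\frac1n\sum_iW_ig_i\Big|.\tag{3}$$

The algorithm makes $n(H+1)$ calls.

## 4 Theoretical Analysis of CARE

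Suppose that $\pi$ is $\mathcal F$-realizable and every net has at most $N$ elements. Lemma A.1 shows that
$$\mathbb E|\hat J-J(\pi)|\le\Big\lceil\frac HL\Big\rceil\Big[\underbrace{2\alpha}_{\text{repair error}}+\underbrace{7\Gamma^L\sqrt{\log(2N)/n}}_{\text{estimation error}}\Big].\tag{4}$$
For a finite class, $L=1$ and $\alpha=0$ give the bound in the introduction. For a rich class, it is better to repair less often and more coarsely. Define
$$\ell=\min\Big(\{L\ge1:\ \mathrm{fat}(\epsilon L/H)\le\Gamma^{4L}\}\cup\{H\}\Big),$$
where $L$ ranges over integers. Our main result says that this block length determines the cost for all algorithms. Proofs are in Appendices A and B.

**Theorem 4.1.** *Let $K$ be known, let resets be allowed, and let $0<\epsilon\le1/4$.*

*(a) For any class $\mathcal F$, CARE achieves $\mathbb E|\hat J-J(\pi)|\le17\epsilon$ for every target and every $\mathcal F$-realizable policy, using*
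$$O\big(H^3\epsilon^{-2}\,\Gamma^{6\ell}\log^2(H\Gamma/\epsilon)\big)\ \text{calls}.$$

*(b) Let $\mathcal F$ be convex and symmetric, and let $\ell\ge2$. Every algorithm making at most $\Gamma^{2\ell-4}/16$ calls errs by at least $\epsilon/2$, with probability at least $1/3$, on some target and some $\mathcal F$-realizable policy. With the same budget, no algorithm can identify the better of two given $\mathcal F$-realizable policies with probability $2/3$ on all targets where their returns differ by at least $\epsilon$.*

**Corollary 4.2.** *Fix a known $K$ and a convex symmetric $\mathcal F$, and allow resets. Realizable policies can be evaluated to expected error $\epsilon$ with $\mathrm{poly}(H,1/\epsilon)$ calls if and only if $\mathrm{fat}(\alpha)\le\mathrm{poly}(1/\alpha)$.*

**Remark.** Intermediate rates occur. For bounded 1-Lipschitz functions and $\alpha\le1$, the dimension $\mathrm{fat}(\alpha)$ is the $2\alpha$-packing number of $\mathcal X$. The cost is therefore polynomial when $\mathcal X=[0,1]^k$ with $k$ fixed. Suppose instead that a state is a 1-Lipschitz curve $[0,1]\to[0,1]$, such as a terrain profile, with the uniform metric. Then $\log\mathrm{fat}(\alpha)=\Theta(1/\alpha)$, and the cost is $\exp(\Theta(\sqrt H))$ for fixed $K$ and fixed small $\epsilon$.

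Without a value class we can be more precise. Define
$$\Lambda=\min_{\nu}\max_a\sum_b\frac{M(a,b)^2}{\nu(b)},$$
where $\nu$ ranges over distributions on commands. A fault-free simulator would have $\Lambda=A$.

**Theorem 4.3.** *Let $K$ be known and $\mathcal X$ be infinite.*

*(a) Fix $n\ge1$ and $T\ge n(H+1)$. Consider algorithms with resets that make at most $T$ calls, of which at most $n$ return a state at time $H$. Their minimax root-mean-square error for $J(\pi)$, over all targets and policies, lies between*
$$\frac{\Gamma^H}{\sqrt n+5\Gamma^H}\qquad\text{and}\qquad\frac{\Gamma^H}{\sqrt n}.$$
*The upper bound does not use resets.*

*(b) Let $0<\epsilon\le1/2$. Without resets, $O(\Lambda^H\epsilon^{-2}\log(2|\Pi|/\delta))$ episodes suffice to find a policy within $\epsilon$ of the best in a finite class $\Pi$, with probability $1-\delta$. When $\Pi$ consists of the $A^H$ action sequences, every learner without resets that uses at most $\Lambda^{H-1}/(18\epsilon^2)$ episodes to select a member of $\Pi$ has expected loss at least $\epsilon/2$ on some target.*

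Function approximation removes the exponential cost of learning as well. Let $\mathcal Q$ be a finite class of $[-1,1]$-valued functions of a state and an action. Call a policy *greedy* if at each time it maximizes some member of $\mathcal Q$, with a fixed rule for ties.

**Theorem 4.4.** *Assume that $Q_t^\pi\in\mathcal Q$ for every greedy $\pi$ and every $t<H$. Assume that we can sample states from distributions $\mu_t$ and reset the source to them, and that the target law of $s_t$ under $\pi^*$ is at most $C\mu_t$. Let $0<\epsilon\le1$.*

*(a) If $K$ is known, we can find $\hat\pi$ with $\mathbb EJ(\hat\pi)\ge J(\pi^*)-\epsilon$ using no target data and*
$$O\big(H^7C^3A^3\,\Gamma^2\epsilon^{-3}\log^2(2|\mathcal Q|)\big)\ \text{calls}.$$

*(b) Consider the broken joint (1) with unknown $p_f$ and a known bound $1/(1-p_f)\le\bar\kappa$. Expected loss $2\epsilon$ is achievable with $\mathrm{poly}(H,C,A,\bar\kappa,1/\epsilon,\log|\mathcal Q|)$ calls and $\tilde O(\bar\kappa H^2CA/\epsilon^3)$ target episodes. The latter number does not depend on $\mathcal Q$ or on the state space.*

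The realizability and coverage assumptions are those used by the value-based form of policy search by dynamic programming with a perfect simulator [5, 6].

### 4.1 Comparison with the Analyses of DARC and DARAIL

The guarantee for DARC requires the optimal policy to encounter little dynamics shift [2]. The bound for DARAIL assumes a bounded importance weight, which holds here with constant $1/(1-p_f)$. Its proof also sets to zero the gap between the optimal target return and the entropy-regularized source return of an ideal DARC policy [1, Appendix B].

With a broken joint, the attainable returns can differ greatly. Suppose that the agent stays alive only while the joint produces torque, and earns reward 1 for surviving to time $H$. The optimal target return is 1. Any policy that reproduces a source distribution of state trajectories earns at most $(1-p_f)^H$. Theorem 4.4 competes with the target optimum itself.

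The price is the use of resets, and some such access is necessary. Modify the example so that the last transition from the living state leads to a reward of unknown sign. The value class is then finite and small, but a learner without resets needs $\Omega((1-p_f)^{-(H-1)})$ episodes to see that transition.

## 5 Related Work

**Off-dynamics RL.** The closest works are [1, 2]. Wagenmaker et al. [7] transfer exploration policies between low-rank MDPs with a small dynamics gap and then learn in the target. Action-robust RL [8] has the opposite goal of performing well when faults occur at deployment. We know of no earlier characterization of the cost of removing hidden actuator faults.

**Value-aware models.** The principle that a model need only preserve value expectations comes from [9, 10]. Rakhsha et al. [11] correct a model by matching moments obtained from the true dynamics. Our repair step applies this idea with moments estimated from the source alone.

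**Signed Monte Carlo.** Cancellation is due to the works cited in Section 3.1, and exponential lower bounds are known for quantum error mitigation [12]. Our lower bounds must also handle learners that copy intermediate states and branch adaptively. Removing negative weights by annihilation [13], or by learning their conditional mean [14], is established practice in physics. CARE does not estimate that mean.

**Broadcasting on trees.** Our hard instances turn the learner's search tree into the broadcast process of Evans et al. [15]. Lemma B.2 is a form of the known fact that external fields weaken correlations on a tree [16]. We include its short proof.

## 6 Conclusion

A resettable simulator with a known invertible fault channel can stand in for the intact system at a cost set by the value class. For convex symmetric classes, alternating cancellation with imitation is optimal for evaluation up to a polynomial and a constant factor in the accuracy. Under standard realizability and coverage assumptions, the same procedure yields a near-optimal target policy without target data.

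## Appendix A: Analysis of CARE

### A.1 Error Bound

**Lemma A.1.** *Suppose that the rollouts in each block satisfy the identity in (2), with $|W|\le G$. Suppose that CARE uses weights $W_i'$ with $|W_i'-W_i|\le\xi$, and that every net has at most $N$ elements. If $\pi$ is realizable, with a class that may depend on time, then*
$$\mathbb E|\hat J-J(\pi)|\le\lceil H/L\rceil\Big(2\alpha+3\xi+7G\sqrt{\log(2N)/n}\Big).$$

*Proof.* Consider a block from time $t$ to time $t'$. Let $q$ be its starting distribution, $q'$ its repaired distribution and $\hat R$ its reward estimate. Since $V_H^\pi=0$, the difference $\hat J-J(\pi)$ is the sum over blocks of
$$\hat R+q'(V_{t'}^\pi)-q(V_t^\pi).$$
Condition on earlier blocks and write $V_{t'}^\pi=f+c$ with $f\in\mathcal F$. By (2), $q(V_t^\pi)=\mathbb E[W(R+V_{t'}^\pi(x))]$ and $\mathbb EW=1$. The block error is therefore
$$\big(\hat R-\mathbb E[WR]\big)+\big(q'(f)-\mathbb E[Wf(x)]\big).\tag{5}$$
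The second term is absent in the last block. Put $\lambda=G/\sqrt n$. The first term has expected absolute value at most $\lambda+\xi$.

Let $\rho(x)=\mathbb E[W\mid x]$. Applying (2) to indicator functions shows that $\rho(x)$ is the target probability of endpoint $x$ divided by its sampling probability. Hence $0\le\rho\le G$. Write $\rho_i=\rho(x_i)$ and $\bar\rho=\frac1n\sum_i\rho_i$, and set
$$D=\max_{g\in\mathcal N}\Big|\frac1n\sum_i(W_i-\rho_i)g_i\Big|.$$
Given the endpoints, the net is fixed and the $W_i$ are independent with means $\rho_i$. Hoeffding's maximal inequality gives $\mathbb ED\le\lambda\sqrt{2\log(2N)}$.

Define $q_i^*=\rho_i/(n\bar\rho)$, taking any probability vector if $\bar\rho=0$. Then $\sum_i|q_i^*-\rho_i/n|=|1-\bar\rho|$. The objective (3), computed with the weights $W_i'$, is thus at most $D+\xi+|1-\bar\rho|$ at $q^*$. The same bound holds at the minimizer $q'$. Choosing $g\in\mathcal N$ within $\alpha$ of $f$ yields
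$$\Big|q'(f)-\frac1n\sum_i\rho_if(x_i)\Big|\le\alpha(1+\bar\rho)+2D+2\xi+|1-\bar\rho|.$$

We have $\mathbb E\bar\rho=1$. Bounding variances gives
$$\mathbb E|1-\bar\rho|\le\lambda,\qquad\mathbb E\Big|\frac1n\sum_i\rho_if(x_i)-\mathbb E[Wf(x)]\Big|\le\lambda.$$
So the expected absolute value of (5) is at most
$$2\alpha+3\xi+\lambda\big(3+2\sqrt{2\log(2N)}\big)\le2\alpha+3\xi+7\lambda\sqrt{\log(2N)}.$$
Summing over blocks completes the proof. ∎

### A.2 Proof of Theorem 4.1(a)

If $\ell=H$, use one block and $n=\lceil\Gamma^{2H}/\epsilon^2\rceil$. Equation (2) gives expected error at most $\epsilon$.

Otherwise take $L=\ell$ and $\alpha=4\epsilon L/H\le1$. We use the covering theorem of Alon et al. [17]: on any $n$ points, $\mathcal F$ has a maximum-norm $\alpha$-net of size $N$ with
$$\log(2N)\le c_0\big(1+\mathrm{fat}(\alpha/4)\big)\log^2(4n/\alpha),$$
where $c_0$ is an absolute constant. Here $\mathrm{fat}(\alpha/4)\le\Gamma^{4L}$.

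Since $\lceil H/L\rceil\le2H/L$, the repair error in (4) contributes at most $16\epsilon$. The estimation error contributes at most $\epsilon$ once
$$n\ge392\,c_0\,\frac{H^2\Gamma^{6L}}{L^2\epsilon^2}\log^2(4n/\alpha).$$
This holds for some $n=O(H^2\epsilon^{-2}\Gamma^{6L}\log^2(H\Gamma/\epsilon))$, because for such $n$ we have $\log(4n/\alpha)=O(L\log(H\Gamma/\epsilon))$. ∎

### A.3 Proof of Theorem 4.4

**Part (a).** Put $\eta=\epsilon/(8HCA)$ and $m=\lceil\log(2|\mathcal Q|)/\eta\rceil$. We construct $\hat\pi_t$ for $t=H-1,\dots,0$.

Given the later steps of $\hat\pi$, draw $m$ pairs $(s_j,a_j)$ from $\mu_t\times\mathrm{Unif}$. For each pair, run CARE from $s_j$ for the policy that plays $a_j$ and then follows $\hat\pi$. Use $L=1$, $\alpha=0$, and at each time $t'>t$ the class $\{Q(\cdot,\hat\pi_{t'}(\cdot)):Q\in\mathcal Q\}$, which contains $V_{t'}^{\hat\pi}$. Take $G=\Gamma$ and
$$n=\lceil196H^2G^2\log(2|\mathcal Q|)/\eta^2\rceil.$$
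By Lemma A.1, the resulting labels satisfy $\mathbb E|y_j-Q_t^{\hat\pi}(s_j,a_j)|\le\eta$, even if the weights are perturbed by $\xi=\eta/(6H)$.

Let $\hat Q_t\in\mathcal Q$ minimize $\sum_j|Q(s_j,a_j)-y_j|$, and let $\hat\pi_t$ be greedy for it. Put $\hat e=|\hat Q_t-Q_t^{\hat\pi}|$. Since $Q_t^{\hat\pi}\in\mathcal Q$, the sample mean of $\hat e$ has expectation at most $2\eta$.

For a fixed function $e$ with values in $[0,2]$ and population mean $\bar e$, convexity gives $\mathbb E\exp(-e/2)\le\exp(-\bar e/4)$. Apply this to each $e=|Q-Q_t^{\hat\pi}|$ with $Q\in\mathcal Q$. Jensen's inequality then gives
$$\mathbb E\max_e\Big[\frac{m\bar e}4-\frac12\sum_je(s_j,a_j)\Big]\le\log|\mathcal Q|.$$
Hence the population mean of $\hat e$ has expectation at most $4\eta+4\log|\mathcal Q|/m\le8\eta$.

Greediness implies
$$Q_t^{\hat\pi}(s,\pi_t^*(s))-Q_t^{\hat\pi}(s,\hat\pi_t(s))\le\sum_a\hat e(s,a).$$
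Average the left side under the target law of $s_t$ for $\pi^*$ and sum over $t$. The sum telescopes to $J(\pi^*)-J(\hat\pi)$. By coverage, its expectation is at most $8HCA\eta=\epsilon$. The number of calls is $O(H^2mn)$, as claimed.

**Part (b).** Put $\kappa=1/(1-p_f)$. To emulate $a$, toss a fair coin and either command $a$ with weight $2\kappa$ or command $a^0$ with weight $2(1-\kappa)$. By (1), this satisfies the identity in (2) for $L=1$, with $G=2\bar\kappa$. A guess within $\xi/2$ of $\kappa$ changes the weights by at most $\xi$ and does not change how commands are drawn.

Run the procedure of part (a), with this $G$, for each guess in a grid of spacing at most $\xi$ on $[1,\bar\kappa]$. This gives $k=O(\bar\kappa H^2CA/\epsilon)$ policies. The policy for the nearest guess has expected loss at most $\epsilon$.

Run each policy for $\lceil8\log(2k)/\epsilon^2\rceil$ target episodes, computing returns from the known reward function. Select the best empirical return. By Hoeffding's maximal inequality, the selection loses at most a further $\epsilon$ in expectation. ∎

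## Appendix B: Lower Bounds

### B.1 Hidden Labels

Choose $a^\circ$ with $\Gamma_{a^\circ}=\Gamma$. Let $z_b\in\{\pm1\}$ be the sign of $M(a^\circ,b)$, arbitrary at zeros, and put $u=Mz/\Gamma$. Then
$$u(a^\circ)=1,\qquad\|u\|_\infty\le1,\qquad|(Ku)(b)|=1/\Gamma\ \text{ for all }b.\tag{6}$$
Also define $v(a^\circ)=1$ and $v(a)=-1$ for $a\ne a^\circ$.

States in our instances carry labels $\pm1$. A *visible* layer has two states with known, opposite labels. A *hidden* layer has an even number $d$ of states, with an independent, uniformly random balanced labelling. A transition first draws a label with a specified mean, and then a uniform state with that label.

In a *$u$-step* from label $Y$, executing $a$ gives a next label of mean $u(a)Y$. Thus $a^\circ$ preserves the label in the target. In the source, command $b$ gives mean $(Ku)(b)Y$.

In the *ideal process*, labels are drawn in the same way, but every returned hidden state receives a uniformly random unused name. Names are then independent of labels and can be treated as part of the learner's randomness.

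**Lemma B.1.** *For a learner making at most $T<d$ calls, the real and ideal processes can be coupled to agree with probability at least $1-T^2/d$.*

*Proof.* Reveal each labelling only as its states are visited. Condition on the history and on the label drawn at call $i$. The returned hidden state is an old one with probability at most $2(i-1)/d$. Otherwise, by symmetry, it is uniform among unused names. Sum over $i$. ∎

### B.2 Correlation on an Adaptively Grown Tree

**Lemma B.2.** *Let $\pm1$ variables on a finite tree have joint law proportional to*
$$\prod_{e=\{i,j\}}(1+\theta_eY_iY_j)\prod_i\phi_i(Y_i),$$
*where $|\theta_e|\le1$ and $\phi_i\ge0$. Then*
$$\operatorname{Cov}(Y_i,Y_j)^2\le\operatorname{Var}(Y_i)\operatorname{Var}(Y_j)\prod_{e\in\mathrm{path}(i,j)}\theta_e^2.$$

*Proof.* The variables along the path form a Markov chain. If one of them is constant, the endpoints are independent. Otherwise correlations multiply along the path, because every function of a binary variable is affine. It therefore suffices to treat one edge.

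Its marginal law has the form $p_{yy'}=(1+\theta yy')g(y)h(y')$ with $g,h>0$. Put $k_+=\sqrt{p_{++}p_{--}}$ and $k_-=\sqrt{p_{+-}p_{-+}}$, so that $(k_+-k_-)/(k_++k_-)=\theta$. The covariance equals $4(k_+^2-k_-^2)$. By Cauchy–Schwarz, the first variance satisfies
$$4(p_{++}+p_{+-})(p_{--}+p_{-+})\ge4(k_++k_-)^2,$$
and the second satisfies the same bound. The correlation is thus at most $|\theta|$ in absolute value. ∎

In the ideal process, fix the learner's randomness and the visible labels seen so far. These determine all calls made. The posterior law of the labels is then a product of edge factors, root factors and indicators of the observations. Lemma B.2 therefore applies however the calls were chosen.

### B.3 Proof of Theorem 4.1(b)

Put $L=\ell-1$ and $\alpha=\epsilon L/H$. By the definition of $\ell$, we have $\mathrm{fat}(\alpha)>\Gamma^{4L}$. Choose an $\alpha$-shattered set of even size $d\ge\max\{2,\Gamma^{4L}/2\}$.

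If $f_y$ witnesses the pattern $y$, then $(f_y-f_{-y})/2\in\mathcal F$ has sign $y_i$ and magnitude at least $\alpha$ at $x_i$. The convex hull of these $2^d$ vectors has support function at least $\alpha\|\cdot\|_1$. It therefore contains $[-\alpha,\alpha]^d$, and so does the restriction of $\mathcal F$. All our layers are subsets of these $d$ points.

**The instance.** Let $\sigma$ be a uniform sign and let the initial state be fixed. There are $B=\lfloor H/L\rfloor$ consecutive blocks of $L$ transitions, each built as follows.

- The first transition draws a label of mean $\sigma v(a)$, regardless of the current state.
- The other $L-1$ transitions are $u$-steps.
- The last layer is visible and pays $\alpha$ times its label. The other layers are hidden and pay nothing.

Any remaining layers have one state and no reward. Note that $\epsilon/2\le\alpha B\le\epsilon$.

Let $\pi^+$ always play $a^\circ$. Let $\pi^-$ play a different action at the start of each block and $a^\circ$ elsewhere. Then $J(\pi^\pm)=\pm\sigma\alpha B$. Their value functions equal a constant plus $\alpha$ times the label on hidden layers, and are constant on all other layers. Both policies are thus $\mathcal F$-realizable. Estimating $J(\pi^+)$ with error below $\epsilon/2$, or choosing the better policy, identifies $\sigma$.

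**The information about $\sigma$.** In the ideal process, create a vertex for each sampled label. Attach the first label of each block to a root carrying $\sigma$. Attach every other label to the one from which it was sampled. Each visible label is then separated from the root by $L-1$ edges with $|\theta_e|=1/\Gamma$, and one further edge.

Let $m_j$ be the posterior mean of $\sigma$ after $j$ visible labels. This is a martingale with $m_0=0$. If $Y$ is the next visible label, then $Y$ is binary, so Lemma B.2 gives
$$\mathbb E\big[(m_{j+1}-m_j)^2\mid\text{past}\big]=\frac{\operatorname{Cov}(\sigma,Y\mid\text{past})^2}{\operatorname{Var}(Y\mid\text{past})}\le\Gamma^{-2(L-1)}.$$
The ratio is read as zero if $Y$ is determined by the past.

With at most $T=\Gamma^{2(L-1)}/16$ calls, the final posterior mean satisfies $\mathbb E|m|\le1/4$. Any guess of $\sigma$ is then correct with probability at most $5/8$. Returning to the real process adds at most $T^2/d\le1/128$, so the success probability is below $2/3$. Some fixed choice of $\sigma$ and labellings attains this bound. ∎

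### B.4 Proof of Corollary 4.2

If $\ell\ge2$, then $\Gamma^{4(\ell-1)}<\mathrm{fat}(\epsilon/H)$. A polynomial bound on $\mathrm{fat}$ therefore makes the cost in Theorem 4.1(a) polynomial.

Conversely, suppose that $\mathrm{poly}(H)$ calls give expected error below $1/24$. Theorem 4.1(b) with $\epsilon=1/4$ forces $\Gamma^{2\ell}\le\mathrm{poly}(H)$, so $\ell=O(\log H)$. For large $H$ we then have $\ell<H$ and $\ell/(4H)\le H^{-1/2}$. Hence $\mathrm{fat}(H^{-1/2})\le\Gamma^{4\ell}\le\mathrm{poly}(H)$, and monotonicity of $\mathrm{fat}$ finishes the proof. ∎

### B.5 Proof of Theorem 4.3

**Part (a).** The upper bound follows by averaging $n$ signed episodes and using (2).

For the lower bound, make layers $0,\dots,H-1$ hidden and layer $H$ visible, with reward equal to the final label. All transitions are $u$-steps, and the initial label has unknown mean $\beta$. The policy that always plays $a^\circ$ has return $\beta$.

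Work in the ideal process and fix the learner's randomness. Each initial state is the root of a tree, and its label $Y_0$ has factor $1+\beta Y_0$. The logarithmic derivative of this factor is $(Y_0-\beta)/(1-\beta^2)$. For the next visible label $Y$ in that tree,
$$\frac{\partial}{\partial\beta}\mathbb E_\beta[Y\mid\text{past}]=\frac{\operatorname{Cov}_\beta(Y,Y_0\mid\text{past})}{1-\beta^2}.$$
The conditional Fisher information of $Y$ is the square of this derivative divided by $\operatorname{Var}_\beta(Y\mid\text{past})$. By Lemma B.2, it is at most $\Gamma^{-2H}/(1-\beta^2)^2$. Conditional scores are martingale differences, so the total information is at most $w^2/(1-\beta^2)^2$, where $w=\sqrt n\,\Gamma^{-H}$.

We apply the van Trees inequality [18] with prior density $\delta^{-1}\cos^2(\pi\beta/(2\delta))$ on $[-\delta,\delta]$. It bounds the Bayes mean-square error below by $(I+\pi^2/\delta^2)^{-1}$, where $I$ bounds the Fisher information on that interval. Its regularity conditions hold because the transcript probabilities are positive polynomials in $\beta$. Taking $\delta^2=2/(w+2)$ gives
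$$I+\pi^2/\delta^2\le(w+2)^2+5(w+2)\le(w+5)^2.$$
We may clip estimates to $[-1,1]$. By Lemma B.1, the real and ideal mean-square errors then differ by at most $4T^2/d$. Letting $d\to\infty$ proves the claim.

**Part (b), upper bound.** Draw all commands independently from a minimizer $\nu$ in the definition of $\Lambda$. For each $\pi\in\Pi$, multiply the episode's return by
$$\prod_t\frac{M(\pi_t(s_t),b_t)}{\nu(b_t)}.$$
The result has mean $J(\pi)$ and second moment at most $\Lambda^H$. Median-of-means estimates and a union bound over $\Pi$ give the stated sample size.

**Part (b), lower bound.** Fix $\nu$ with full support. Let $a$ attain $\Lambda_\nu=\max_a\sum_bM(a,b)^2/\nu(b)$. Put $z'_b=M(a,b)/(\nu(b)\Lambda_\nu)$ and $u'=Mz'$. Then $u'(a)=1$, Cauchy–Schwarz gives $\|u'\|_\infty=1$, and
$$\sum_b\nu(b)(Ku')(b)^2=1/\Lambda_\nu\le1/\Lambda.$$
By compactness, every $\nu$ admits a vector of unit maximum norm satisfying the last bound. The minimax theorem therefore gives a distribution on $\{u':\|u'\|_\infty=1\}$ with $\mathbb E(Ku')(b)^2\le1/\Lambda$ for every $b$.

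Draw $u_1,\dots,u_{H-1}$ independently from this distribution, and draw a uniform sign $\sigma$. From a fixed initial state, the first transition draws a label of mean $\epsilon\sigma v(a)$. Transition $t\ge1$ is a $u_t$-step. Layers $1,\dots,H-1$ are hidden, and the visible last layer pays its label. An action sequence has return
$$\epsilon\sigma\,v(a_0)\prod_{t\ge1}u_t(a_t),$$
so all returns lie in $[-\epsilon,\epsilon]$ and the best is $\epsilon$.

In the ideal process without resets, an episode reveals one sign, with mean
$$y=\epsilon\sigma\,(Kv)(b_0)\prod_{t\ge1}(Ku_t)(b_t).$$
Compare this with a null process that returns fair signs. The KL divergence from a fair sign to a sign of mean $y$ is $-\frac12\log(1-y^2)\le y^2$. Under the null, the commands are independent of $\sigma$ and the $u_t$. By the chain rule, the KL divergence of $n$ episodes, averaged over instances, is at most $n\epsilon^2\Lambda^{1-H}\le1/18$.

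Pinsker's inequality bounds the average total variation distance by $1/6$. For large $d$, Lemma B.1 adds at most $1/12$. Under the null, the selected policy is independent of $\sigma$ and has expected return zero. Its expected return in the real process is therefore at most $2\epsilon(1/6+1/12)=\epsilon/2$. ∎

## Appendix C: Limitations

The results concern invertible action faults. They do not cover $p_f=1$, or the gravity and density shifts studied in [1]. CARE needs resets, and we count simulator calls only; constructing the nets may be computationally expensive. The exponents $2\ell$ and $6\ell$ in Theorem 4.1 do not match, and we do not claim that the polynomials in Theorem 4.4 are optimal. We have not run experiments.
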